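# Low-Rank Random Feature Networks Learn the Algebra of Low-Degree Polynomials: An Exact Learning Curve and a Rank Threshold for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines how deep low-rank random feature networks generalize in high dimension. The setting is the infinite-width (Leaky) ReLU network with frozen Gaussian features and fixed depth $L\ge2$, with Gaussian inputs in $\mathbb R^d$ and $d^s$ samples for a non-integer $s>2$. The predictor is a clipped global minimizer of the empirical risk with weight decay.

For every target of bounded Gaussian Sobolev norm, the best limiting risk over ranks $d^{o(1)}$ and weight decay parameters is computed exactly. It is the squared distance from the target to short sums of *products* of polynomials of degree at most $\lfloor s\rfloor$. In particular, it does not depend on the depth.

Depth becomes useful at linear rank. For a teacher with $d$ orthogonal Hermite neurons of degree $k\geq 3$, the sample exponent is at least about $(1-\rho)k$ at rank $d^\rho$, for every $\rho<1$ and every fixed depth. It is $O(\log k)$ at rank $O(kd)$ and depth $\lceil\log_2k\rceil$. The main tool is a dimension-free structure theorem for Lipschitz functions of many Gaussian polynomials. The upper bounds are statistical and do not assert that gradient flow finds the minimizer.

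**Keywords** mean-field theory, low-rank neural networks, random features, learning curves, Wiener chaos

## 1 Introduction

Low-rank random feature (RF-LR) networks alternate wide layers of frozen random neurons with narrow layers of trained channels [2]. They have few trainable parameters, yet their hidden representations adapt to the data. Aiad, Yang and Zhang [1] study their mean-field dynamics and argue that a convergent trajectory ends at a global minimizer. They ask whether anything is lost by giving up full rank.

Optimality alone cannot decide this. At infinite width, a single channel already interpolates any sample and approximates any target. The cost of low rank, if there is one, must appear in the number of samples or in the training time. This leads to the question studied here: *what does the global minimizer of a low-rank network learn, and at which rank does it start to learn more?*

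For kernel methods the answer is known. With $d^s$ samples on the sphere, kernel ridge regression learns the projection of the target on polynomials of degree at most $\lfloor s\rfloor$ [3]. We prove the corresponding law for deep networks with trained hidden channels.

**Theorem 1.1** (informal). *Take Gaussian data, $d^s$ samples with non-integer $s>2$, and an infinite-width (Leaky) ReLU RF-LR network of fixed depth $L\ge2$. With the best subpolynomial rank and the best weight decay, the global minimizer learns exactly the part of the target that is a short sum of products of polynomials of degree at most $\lfloor s\rfloor$.*

Thus kernels learn the span of the low-degree polynomials, and low-rank networks learn the algebra they generate. There are three contributions.

- **An exact learning curve** (Theorem 2.1). It covers every target of bounded Sobolev norm, with no planted structure.
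- **A rank threshold** (Theorem 2.2). On teachers with $d$ orthogonal neurons, the learned degree is at most linear in $s$ at rank $d^\rho$, $\rho<1$. At rank proportional to $d$ it is at least of order $s^L$. The lower bound also applies to training time (Corollary 2.3).
- **A structure theorem for feature learning** (Theorem 3.1). The Hermite components of a bounded function of $r$ polynomials are close to sums of few products. The count is polynomial in $r$ and in the *logarithm* of the Lipschitz constant.

Section 2 states the learning results, Section 3 gives the structure theorem, and Section 4 concludes. Complete proofs are in the appendices.

### 1.1 Related work

**Kernels and frozen features.** Polynomial approximation barriers for random features and kernels are proved in [3]. Li, Ma and Zhang [4] separate trained two-layer networks from kernels on the teacher used in Section 2.4. These lower bounds concern predictors in a linear space. They do not apply to RF-LR networks, which can learn nonlinear functions of learned features. Learning dynamics with finite bottlenecks are derived in [1, 5]. We use no theorem from either paper.

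**Hierarchical targets.** Networks with a frozen first layer, and related spectral methods, can learn targets $g(p_1,\dots,p_m)$ with low-degree $p_j$ more efficiently than kernels [6, 7, 8]. These works give algorithms for particular families. Our result is statistical, and supplies a matching converse for arbitrary targets. To our knowledge, no such exact curve was known for a deep model with trained hidden layers.

Parkinson et al. [9] separate depths two and three in the sample complexity of weight decay. We borrow their scheme: compare with a cheap interpolant for lower bounds, and use Rademacher complexity [10] for upper bounds.

**Gaussian polynomials.** Splitting a polynomial into products and a regular remainder is an idea of Kane [11] and of De and Servedio [12]. Asymptotic independence on Wiener chaos is studied in [13]. These results treat the number of polynomials as a constant, whereas we need it to be almost as large as $d$. Our grid argument adapts the simultaneous-message lower bound of Babai, Gál, Kimmel and Lokam [14]. It is also close in spirit to the one-way Hamming distance bound of [15].

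## 2 Main Results and Proof Ideas

### 2.1 Architecture

Let $\varphi(t)=\max(t,\alpha t)$ with fixed $\alpha\in[0,1)$. As in the mean-field equations of [1], biases enter through a constant input coordinate. A network of depth $L$ and rank $r$ consists of the blocks
$$z^0=(x/\sqrt d,\,1),\qquad z^\ell=\mathbb E_a\big[w_\ell(a)\,\varphi(a\cdot z^{\ell-1})\big],\qquad F_W(x)=z^L .$$
Here $z^\ell\in\mathbb R^r$ for $0<\ell<L$, and $z^L\in\mathbb R$. The frozen feature $a$ is a standard Gaussian vector. The trainable weights $w_\ell$ are square-integrable functions of $a$. Define the norm and the *gain* by
$$\|W\|^2=\sum_\ell\|w_\ell\|^2,\qquad \Gamma(W)=\prod_\ell\|w_\ell\|\le(\|W\|^2/L)^{L/2}.\tag{1}$$
By Cauchy–Schwarz, block $\ell$ is $\|w_\ell\|$-Lipschitz. By homogeneity, the weights can be rescaled without changing $F_W$ so that (1) is an equality.

### 2.2 Assumptions

Throughout, $d\to\infty$, while $L\ge2$ and the non-integer $s>2$ are fixed. Put $D=\lfloor s\rfloor$. Norms of functions are Gaussian $L^2$ norms, and $\mathsf P_k$ is the projection on Hermite degree $k$.

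**Data.** The input is $x\sim N(0,I_d)$. The target $y=y_d$ satisfies $\sup_d(\|y\|+\|\nabla y\|)<\infty$. The label is $Y=y(x)+\varepsilon$, where the noise is independent, centered, and has a fixed law of finite (possibly zero) variance. We observe $n=\lceil d^s\rceil$ independent pairs $(x_i,Y_i)$.

**Learning rule.** For $\lambda>0$ let
$$J_\lambda(W)=\frac1n\sum_i\big(F_W(x_i)-Y_i\big)^2+\lambda\|W\|^2 .$$
Let $\hat W$ be any measurable choice with $J_\lambda(\hat W)\le(1+1/d)\inf J_\lambda$. Write $[t]$ for $t$ clipped to $[-\log d,\log d]$, and set
$$\hat F=[F_{\hat W}],\qquad \mathrm{Risk}_d(r,\lambda)=\mathbb E\|\hat F-y\|^2 .$$

### 2.3 The exact learning curve

Let $\mathcal A_{D,k}(M)$ be the set of functions
$$\sum_{i\le M}\ \prod_{j\le k}p_{ij},\qquad \deg p_{ij}\le D,\quad\|p_{ij}\|\le M .$$
Let $\mathfrak A_D$ be the set of sequences $f_d\in\mathcal A_{D,k}(M_d)$ with $k$ fixed and $M_d=d^{o(1)}$. It is closed under sums and products. Define
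$$\mathcal E_D(y)=\inf_{f\in\mathfrak A_D}\ \limsup_{d\to\infty}\|y_d-f_d\|^2 .$$

**Theorem 2.1** (Learning curve at low rank). *Under the assumptions of Section 2.2,*
$$\inf_{r_d=d^{o(1)},\ \lambda_d>0}\ \limsup_{d\to\infty}\ \mathrm{Risk}_d(r_d,\lambda_d)=\mathcal E_{\lfloor s\rfloor}(y).$$

The right side does not involve $L$. At subpolynomial rank, blocks beyond the second do not improve the optimal limiting risk on any such target.

**High-level proof idea.** The sample can be interpolated with squared gain about $n$, so the minimizer has at most this gain, up to a constant factor. At that gain, the first block can only transmit polynomials of degree $D$. The remaining blocks may still oscillate at scale $d^{-s/2}$, so they cannot be replaced by a polynomial of bounded degree. Theorem 3.1 shows that such oscillations produce nothing outside $\mathfrak A_D$ in any fixed Hermite degree. Conversely, two blocks approximate each element of $\mathfrak A_D$ with squared gain much smaller than $n$.

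### 2.4 The rank threshold

Let $h_k$ be the orthonormal Hermite polynomials. Fix $\sigma=\sum_{k\ge1}\sigma_kh_k$ with $\sum k\sigma_k^2<\infty$. For an orthonormal basis $\theta_1,\dots,\theta_d$, consider the teacher
$$y(x)=d^{-1/2}\sum_{i\le d}\sigma(\theta_i\cdot x),\qquad \mathrm{tail}(K)=\sum_{k>K}\sigma_k^2 .\tag{2}$$

**Theorem 2.2** (Rank threshold). *Under the assumptions of Section 2.2, the following hold for the teacher (2).*

*(a) If $r\le d^{\rho+o(1)}$ with $0\le\rho<1$, then for every sequence $\lambda_d>0$,*
$$\liminf_d\mathrm{Risk}_d\ge\mathrm{tail}\Big(\frac{D-\rho}{1-\rho}\Big).$$

*(b) If $r=d^{o(1)}$, a suitable $\lambda_d$ gives $\mathrm{Risk}_d\to\mathrm{tail}(D)$.*

*(c) Let $\kappa\ge2$ be an integer with $(2\kappa+1)L<s$, and let $r=\kappa^{L-1}d+1$. A suitable $\lambda_d$ gives $\limsup_d\mathrm{Risk}_d\le\mathrm{tail}(\kappa^L)$.*

Table 1 shows the consequence for a single degree. The sample exponent drops from linear to logarithmic in $k$ when the rank exponent reaches one.

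Table 1: Sample exponents $s>2$ for $\sigma=h_k$, $k\ge3$.

| Rank | Depth | Outcome |
|---|---|---|
| $d^{o(1)}$ | any fixed | nothing learned for $s<k$; risk $\to0$ for $s>k$ |
| $d^\rho$, $\rho<1$ | any fixed | nothing learned for $s<(1-\rho)k$ |
| $2^{L-1}d+1\le kd$ | $L=\lceil\log_2k\rceil$ | risk $\to0$ for $s>5\lceil\log_2k\rceil$ |

For $\sigma(t)=|t|-\sqrt{2/\pi}$, one has $\sigma_k^2\asymp k^{-5/2}$ for even $k$, so $\mathrm{tail}(K)\asymp K^{-3/2}$. The limiting risk is then at least $c_\rho s^{-3/2}$ at rank $d^\rho$, whatever the depth. At linear rank it is $O_L(s^{-3L/2})$.

### 2.5 Training time

**Corollary 2.3.** *Let $\sigma$ in (2) be non-polynomial, and let $r\le d^\rho$ with $\rho<1$. For every fixed $L$ and $A$ there is $c>0$ such that, for large $d$, every network with $\|W\|\le d^A$ has $\|F_W-y\|^2\ge c$.*

A gradient flow of a nonnegative loss $\mathcal L$ that obeys the energy inequality $\int_0^t\|\dot W\|^2\le\mathcal L(0)$ satisfies
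$$\|W(t)\|\le\|W(0)\|+\sqrt{t\,\mathcal L(0)} .$$
From any initialization with polynomial norm and loss, vanishing error therefore takes superpolynomial time, even on the population loss. In contrast, truncated gradient descent on a fully trained two-layer network reaches vanishing error on the absolute-value teacher in polynomial time ([4], after centering and rescaling).

## 3 Feature Learning

Call $h$ a *$(D,r,\Lambda)$-function* if $h=G\circ p$, where

- $p:\mathbb R^d\to\mathbb R^r$ is a polynomial map of degree at most $D$ with $\|p\|\le1$;
- $G:\mathbb R^r\to[-1,1]$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$.

**Theorem 3.1** (Structure theorem). *For all $D,k\ge1$ there is $C=C(D,k)$ with the following property. For every $d$, every $(D,r,\Lambda)$-function $h$ and every $\epsilon\in(0,\frac12)$,*
$$\operatorname{dist}\big(\mathsf P_{\le k}h,\ \mathcal A_{D,k}(M)\big)\le\epsilon,\qquad M=\Big(\frac{r\log(e\Lambda)}{\epsilon}\Big)^{C}.$$

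### 3.1 Mechanism

Write $x$ as a normalized sum of $k$ independent Gaussian vectors. Give each of the last $k-1$ summands $q$ independent values. This produces a grid of $q^{k-1}$ inputs.

Now vary the first summand. The values of $p$ on the grid have only $O(rq^{D-1})$ degrees of freedom. A degree-$k$ target with no product structure takes about $q^{k-1}$ nearly independent values. When the second number is much larger, no readout of $p$ can follow the target. The Lipschitz constant enters only through the logarithm of a covering number.

### 3.2 Examples

**Hierarchical targets are learned.** Let $y=g(p_1,\dots,p_m)$, where $m$ and the bounded Lipschitz function $g$ are fixed, $\deg p_j\le D$ and $\|p_j\|\le1$. Applying Theorem 3.1 to a multiple of $y$ gives $\mathcal E_D(y)=0$.

**The largest factor sets the cost.** Let $y=y'y''$, where $y'$ and $y''$ are teachers of the form (2) with $\sigma=h_5$ on two halves of the coordinates. This target is orthogonal to all polynomials of degree below ten. It belongs to $\mathfrak A_5$, and Lemma B.1 shows that it is asymptotically uncorrelated with every $(4,d^{o(1)},d^{O(1)})$-function. Its sample exponent at subpolynomial rank is therefore exactly five.

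## 4 Conclusion

For Gaussian data and frozen Gaussian features, subpolynomial rank suffices to learn short sums of products of low-degree polynomials, and it gives nothing more. On wide orthogonal teachers, depth changes the order of the learned degree only when the rank exponent reaches one.

Three questions are not settled here. We do not know whether the factor $1-\rho$ in Theorem 2.2(a) is needed. We prove no lower bound at linear rank. We also do not determine when gradient flow attains the statistical upper bounds.

## A Appendix Overview, Notation and Standard Tools

Appendix B proves the structure theorem. Appendix C reduces networks to $(D,r,\Lambda)$-functions. Appendix D constructs networks and analyzes the learning rule. Appendix E assembles the main results.

Tensors carry the Frobenius norm. Constants $C,c>0$ may depend on fixed parameters, but never on $d$ or $r$.

**Hermite tensors** [16]. Let $\mathrm{He}_k(x)=\mathbb E_\zeta(x+\mathrm i\zeta)^{\otimes k}$ with $\zeta\sim N(0,I_d)$. Then $\|\langle T,\mathrm{He}_k\rangle\|\le\sqrt{k!}\,\|T\|$, with equality for symmetric $T$. Write $x=(\xi^1+\dots+\xi^k)/\sqrt k$ with independent standard Gaussian $\xi^j$. Gaussian integration by parts gives
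$$H_k(h):=\mathbb E\big[h(x)\,\xi^1\otimes\dots\otimes\xi^k\big]=k^{-k/2}\,\mathbb E[h\,\mathrm{He}_k],\qquad \mathsf P_kh=\frac{k^{k/2}}{k!}\langle H_k(h),\mathrm{He}_k\rangle .\tag{3}$$
The tensor $H_k(h)$ is symmetric and has norm at most $\|h\|$.

**Hypercontractivity** [16]. For scalar or vector-valued Gaussian polynomials of bounded degree, each $L^q$ norm with $q<\infty$ is at most a dimension-free multiple of the $L^2$ norm.

**Maurey sampling.** Suppose a Hilbert space element is an integral of vectors of norm at most one against a measure of mass $M$. Then it is within $\epsilon$ of a combination of $\lceil M^2/\epsilon^2\rceil$ of these vectors, with the same mass. This follows by sampling them independently and computing the variance.

**Contraction** [17, Theorem 4.12]. For independent signs $\eta_i$ and 1-Lipschitz functions $\phi_i$ vanishing at zero,
$$\mathbb E\sup_{t\in T}\Big|\sum\eta_i\phi_i(t_i)\Big|^2\le4\,\mathbb E\sup_{t\in T}\Big|\sum\eta_it_i\Big|^2 .$$

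Finally, the assumptions on the data give
$$\|\mathsf P_{>k}y\|\le C/\sqrt k,\qquad \|y-[y]\|\to0,\qquad\|Y-[Y]\|\to0.\tag{4}$$
The first bound follows from $\|\nabla y\|^2=\sum k\|\mathsf P_ky\|^2$. The limits follow from it, because $\mathsf P_{\le k}y$ has bounded fourth moment and the noise law is fixed.

## B Proof of the Structure Theorem

A *split tensor* is a product $U\otimes U'$ of unit tensors on two complementary nonempty sets of slots. A tensor $S$ is *$\delta$-regular* if $\|S\|\le1$ and $|\langle S,u\rangle|\le\delta$ for every split tensor $u$. The second condition says that every flattening of $S$ into a matrix has operator norm at most $\delta$. It is vacuous for order one.

### B.1 The grid lemma

**Lemma B.1.** *Let $h$ be a $(D,r,\Lambda)$-function, $D<m\le k$ and $0<\delta\le1$. Let $S$ be $\delta$-regular of order $m$, and let $S'$ have order $k-m$ and norm at most one. Then*
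$$|\langle H_k(h),S\otimes S'\rangle|\le C_k\Big(r\log(e\Lambda/\delta)\ \delta^{2(m-D)/(m-1)}\Big)^{1/4}.$$

*Proof.* Put $q=\lfloor\delta^{-2/(m-1)}\rfloor$ and $\nu=q^{m-1}\le\delta^{-2}$. Replace each of $\xi^2,\dots,\xi^m$ by $q$ independent copies. For $i=(i_2,\dots,i_m)\in\{1,\dots,q\}^{m-1}$, define
$$x_i=k^{-1/2}\Big(\xi^1+\sum_{j=2}^m\xi^{j,i_j}+\sum_{j>m}\xi^j\Big),\qquad v_i=S(\cdot,\xi^{2,i_2},\dots,\xi^{m,i_m})\in\mathbb R^d .$$
Let $\mathbf h=(h(x_i))_i$, $Z=(v_i\cdot\xi^1)_i$ and $X=S'(\xi^{m+1},\dots,\xi^k)$. Then
$$\langle H_k(h),S\otimes S'\rangle=\nu^{-1}\,\mathbb E\big[X\langle\mathbf h,Z\rangle\big].\tag{5}$$
We have $\mathbb EX^2\le1$ and $\mathbb E|Z|^2\le\nu$, and $X$ is independent of $Z$. Let $\mathcal F$ be generated by all the Gaussian vectors except $\xi^1$. Given $\mathcal F$, the vector $Z$ is centered Gaussian with covariance $K_{ii'}=v_i\cdot v_{i'}$.

**Step 1: the target is spread out.** By Wick's formula, $\mathbb EK_{ii'}^2$ is a sum of at most $3^m$ contractions of four copies of $S$. In each contraction, group the slots according to which of the three pairings of the copies they carry. The contraction then reads
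$$\sum S_{abc}S_{ab'c'}S_{a'bc'}S_{a'b'c}=\sum B_{bc,b'c'}B_{bc',b'c},\qquad B_{bc,b'c'}=\sum_aS_{abc}S_{ab'c'} .$$
The multi-index $a$ contains slot 1, and $b$ contains every slot where $i$ and $i'$ differ.

By Cauchy–Schwarz, the sum is at most $\|B\|^2$. This is the sum of the fourth powers of the singular values of the flattening $a\,|\,bc$. It is always at most one. It is at most $\delta^2$ when $i\ne i'$, since both sides of the flattening are then nonempty. Hence
$$\mathbb E\operatorname{tr}K^2\le3^m(\nu+\nu^2\delta^2)\le C\nu.\tag{6}$$

**Step 2: the features have few degrees of freedom.** Let $\Delta_i=p(x_i)-\mathbb E[p(x_i)\mid\mathcal F]$. Expand $p(x_i)$ into monomials in the Gaussian vectors. Those without $\xi^1$ cancel in $\Delta_i$. Each remaining monomial, and its conditional mean, involves at most $D-1$ of the indices $i_2,\dots,i_m$. So the array $\Delta$ lies in a deterministic subspace of dimension at most $2^mrq^{D-1}$.

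Since $\mathbb E|\Delta|^2\le\nu$, we have $|\Delta|\le\delta^{-2}$ with probability at least $1-\delta^2$. Take a $(\delta/\Lambda)$-net of this ball in the subspace. Add the conditional means to each net point and apply $G$ entrywise. This gives an $\mathcal F$-measurable finite set $\mathcal H\subset[-1,1]^\nu$ with
$$\log(2|\mathcal H|)\le\beta:=Crq^{D-1}\log(e\Lambda/\delta).$$
The point $\tilde{\mathbf h}\in\mathcal H$ nearest to $\mathbf h$ satisfies $\mathbb E|\mathbf h-\tilde{\mathbf h}|^2\le\delta^2+4\nu\delta^2$. Replacing $\mathbf h$ by $\tilde{\mathbf h}$ therefore changes (5) by at most $\sqrt5\,\delta$.

**Step 3: comparison.** For $\tau>0$, write $Z=Z_1+Z_2$ along the eigenspaces of $K$ with eigenvalues at most $\tau$ and above $\tau$, respectively. Given $\mathcal F$, each $\langle u,Z_1\rangle$ with $u\in\mathcal H$ is Gaussian with variance at most $\tau\nu$. Also $\mathbb E[|Z_2|^2\mid\mathcal F]\le\operatorname{tr}K^2/\tau$. Thus
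$$\mathbb E\Big[\max_{u\in\mathcal H}|\langle u,Z\rangle|\ \Big|\ \mathcal F\Big]\le\sqrt{2\tau\nu\beta}+\sqrt{\nu\operatorname{tr}K^2/\tau}.$$
Multiply by $|X|$, take expectations and use (6). The absolute value of (5) is at most
$$\sqrt5\,\delta+\sqrt{2\tau\beta/\nu}+C/\sqrt\tau .$$
Choosing $\tau=\sqrt{\nu/\beta}$ gives $\sqrt5\,\delta+C(\beta/\nu)^{1/4}$. The lemma follows from $q\ge\frac12\delta^{-2/(m-1)}$. □

### B.2 Simultaneous regularization

The next lemma regularizes several tensors by one positive linear contraction. Positivity is what keeps the later bounds polynomial.

**Lemma B.2.** *Let $S_1,\dots,S_N$ be tensors of the same order with norm at most one, and let $\delta>0$. There is a symmetric operator $0\preceq R\preceq I$ such that each $RS_i$ is $\delta$-regular, and each $S_i-RS_i$ is a combination of split tensors whose absolute coefficients sum to at most $N/\delta$.*

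*Proof.* For order one take $R=I$. Otherwise minimize
$$\sum_i\langle S_i,(I+\Sigma)^{-1}S_i\rangle+\delta^2\operatorname{tr}\Sigma$$
over the closed convex cone of operators $\Sigma=\sum_t\mu_tu_tu_t^\top$, with $\mu_t\ge0$ and $u_t$ split. A minimizer exists by coercivity. Comparison with $\Sigma=0$ gives $\sum_t\mu_t\le N/\delta^2$.

Put $R=(I+\Sigma)^{-1}$. The derivative in the direction $uu^\top$ is nonnegative, so $\sum_i\langle RS_i,u\rangle^2\le\delta^2$ for every split $u$. Finally,
$$S_i-RS_i=\Sigma RS_i=\sum_t\mu_t\langle u_t,RS_i\rangle u_t .\qquad\square$$

### B.3 Proof of Theorem 3.1

It suffices to approximate each $\mathsf P_kh$ with $k>D$ to within $C\epsilon$. Components of degree at most $D$ are already admissible, and we may then sum over degrees and rescale $\epsilon$. In this proof, *small* means at most $(r\log(e\Lambda)/\epsilon)^C$.

For a partition $\pi$ of the $k$ slots, a *$\pi$-atom* is a tensor $\bigotimes_{B\in\pi}S_B$ with all $\|S_B\|\le1$. Call $\pi$ *fine* if all its parts have size at most $D$. The *mass* of a combination of atoms is the sum of its absolute coefficients.

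**Step 1: approximation by fine atoms.** Put $H=H_k(h)$. We maintain a combination $V$ of a small number $N$ of atoms, of small mass at most $M$, with $\|H-V\|\le\gamma$ for some $\gamma\ge\epsilon$. Initially $V=H$, viewed as an atom with one part, and $\gamma=\epsilon$. We eliminate the partitions that are not fine, in increasing order of their number of parts.

Let $\pi$ be the next such partition, and let $V_\pi$ be the sum of its terms in $V$. For each $B\in\pi$, apply Lemma B.2 to the factors on $B$, obtaining $R_B$. Set
$$V^\circ=\Big(\bigotimes_{B\in\pi}R_B\Big)V_\pi .$$
This is a combination, of mass at most $M$, of $\pi$-atoms all of whose factors are $\delta$-regular. One factor has order above $D$. Lemma B.1 and the symmetry of $H$ give
$$|\langle H,V^\circ\rangle|\le CM\big(r\log(e\Lambda/\delta)\,\delta^{2/k}\big)^{1/4}.\tag{7}$$

No other partition $\pi'$ present in $V$ is coarser than $\pi$, because it would have been eliminated earlier. So some $B'\in\pi'$ cuts some part of $\pi$ properly. Flatten across $B'$ and its complement. A $\pi'$-atom becomes a rank-one matrix of norm at most one. An atom of $V^\circ$ becomes a Kronecker product of matrices of operator norm at most one, and one of them has norm at most $\delta$. Hence
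$$|\langle V-V_\pi,V^\circ\rangle|\le M^2\delta.\tag{8}$$

Choose $\delta$, with $1/\delta$ small, so that the right sides of (7) and (8) sum to at most $\gamma^2$. Since $0\preceq\bigotimes R_B\preceq I$,
$$\|V^\circ\|^2\le\langle V_\pi,V^\circ\rangle=\langle H,V^\circ\rangle+\langle V-H,V^\circ\rangle-\langle V-V_\pi,V^\circ\rangle\le\gamma^2+\gamma\|V^\circ\| .$$
Thus $\|V^\circ\|\le2\gamma$.

Replace $V$ by $V-V^\circ$. Telescoping over the parts of $\pi$ and using Lemma B.2, we write $V_\pi-V^\circ$ as a combination of atoms on strict refinements of $\pi$, of mass at most $kMN/\delta$. Maurey sampling restores a small number of terms, at the cost of an error $\epsilon$.

The partition $\pi$ has now been eliminated, and the error is at most $4\gamma$. The number of partitions depends only on $k$. We therefore end with a combination $V$ of fine atoms, of small mass, with $\|H-V\|\le C\epsilon$.

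**Step 2: from atoms to products.** For a fine atom,
$$\Big\langle\bigotimes_BS_B,\mathrm{He}_k(x)\Big\rangle=\mathbb E_\zeta\prod_Bp_{B,\zeta}(x),\qquad p_{B,\zeta}(x)=\big\langle S_B,(x+\mathrm i\zeta)^{\otimes|B|}\big\rangle .$$
Each $p_{B,\zeta}$ has degree at most $D$ in $x$. Wick's formula for complex Gaussians gives $\mathbb E_{x,\zeta}|p_{B,\zeta}|^2\le2^{|B|}|B|!$. By Hölder's inequality and hypercontractivity, $\mathbb E_\zeta\prod_B\|p_{B,\zeta}\|\le C$.

Separate real and imaginary parts and normalize the factors. Then $\langle V,\mathrm{He}_k\rangle$ is an integral, of small mass, of products of at most $k$ real polynomials of degree at most $D$ and norm one. Each product has norm at most $C$, by hypercontractivity. Maurey sampling and (3) finish the proof. □

## C The Frozen First Layer

**Proposition C.1.** *Let $D\ge2$ and $s'<D+1$. Let $F=G_0\circ z^1$, where $z^1$ is a first block with $r$ channels and $G_0$ is any Lipschitz function with*
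$$\|w_1\|\operatorname{Lip}(G_0)\le d^{s'/2}.$$
*Then there is a $(D,Cr,d^C)$-function $h$ with $\|[F]-(\log d)\,h\|\le Cd^{-c}$. The constants are uniform over $F$. In particular, this applies to every network with $\Gamma(W)^2\le d^{s'}$.*

*Proof.* Write the frozen feature as $(a,b)\in\mathbb R^d\times\mathbb R$. Let $\phi_{a,b}(x)=\varphi(a\cdot x/\sqrt d+b)$ and $Aw=\mathbb E_{a,b}[w(a,b)\phi_{a,b}]$. The operator $AA^*$ commutes with rotations and has trace at most two.

Let $\Pi$ project on the functions whose angular part has spherical harmonic degree at most $D$. Every eigenspace of $(I-\Pi)AA^*(I-\Pi)$ with nonzero eigenvalue is rotation invariant, and contains a copy of the harmonics of some degree above $D$. Its dimension is thus at least $cd^{D+1}$. The trace bound gives
$$\|(I-\Pi)A\|_{\rm op}^2\le Cd^{-D-1}.\tag{9}$$

Put $\hat a=a/|a|$. The Hermite expansion of ridge functions gives
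$$|\langle\mathsf P_{>2D+1}\phi_{a,b},\phi_{a',b'}\rangle|\le|\hat a\cdot\hat a'|^{2D+2}\,\|\phi_{a,b}\|\,\|\phi_{a',b'}\| .$$
The direction $\hat a$ is uniform and independent of $\|\phi_{a,b}\|$. Bounding the operator norm of this kernel by its Hilbert–Schmidt norm, we get
$$\|\mathsf P_{>2D+1}A\|_{\rm op}^2\le2\big(\mathbb E|\hat a\cdot\hat a'|^{4D+4}\big)^{1/2}\le Cd^{-D-1}.\tag{10}$$

The projections $\Pi$ and $\mathsf P_{\le2D+1}$ commute. Set $\tilde z=\Pi\mathsf P_{\le2D+1}z^1$, channel by channel. By (9) and (10),
$$\|F-G_0\circ\tilde z\|\le Cd^{(s'-D-1)/2}.$$

The harmonic decomposition of the polynomial $\tilde z$ reads
$$\tilde z(x)=\sum_{j,l\le D}\mathrm{Lag}_{j,l}(|x|^2)\,U_{j,l}(x),\qquad\sum_{j,l}\|U_{j,l}\|^2=\|\tilde z\|^2\le2\|w_1\|^2 .$$
Here $U_{j,l}$ is an $\mathbb R^r$-valued homogeneous harmonic polynomial of degree $l$. The function $\mathrm{Lag}_{j,l}$ is the orthonormal Laguerre polynomial of degree $j$ for the law $\chi^2_{d+2l}$, whose coefficients are at most $d^C$.

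We may assume $w_1\ne0$. Let
$$p=\tfrac13\big((U_{j,l}/\|w_1\|)_{j,l},\ |x|^2/d\big).$$
This map has $(D+1)^2r+1$ components, degree at most $D$, and norm at most one. We have $\tilde z=\|w_1\|\Psi(p)$, where $\Psi$ is $d^C$-Lipschitz on the ball of radius $d$.

Let $\pi_d$ be the projection on that ball, and put $h=[G_0(\|w_1\|\Psi(\pi_dp))]/\log d$. This is a $(D,Cr,d^C)$-function. The projection is active with probability at most $d^{-2}$, so it adds an error of at most $2(\log d)/d$. □

*Remark C.1* (Finite width). The proposition also holds, with probability $1-O(1/d)$, when the first block averages over $N\ge d^{2D+3}$ sampled neurons and $\|w_1\|$ is the empirical norm. Indeed $\mathbb E\|A_NA_N^*-AA^*\|_{\rm HS}^2\le C/N$, so (9) and (10) persist. The later layers enter only through their Lipschitz constant, and may be fully trained.

## D Constructions and the Learning Rule

### D.1 Polynomial blocks

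Since $\mathbb E[a\,\varphi(a\cdot z)]=\frac{1+\alpha}2z$, a block computes any linear map exactly, with weight norm at most twice its Frobenius norm. In particular, it can pass on a constant channel or a scalar output at bounded cost. Unused channels are set to zero.

**Lemma D.1.** *Fix integers $j\ge2$ and $J\ge1$, and $v_0\in\{0,1\}$. There is a function $\Theta$ with $|\Theta(v)-1|\le C|v-v_0|^J$ for all $v\ge0$, such that the following holds. For every symmetric tensor $T$ of order $j$, in any dimension, some block of norm at most $C\|T\|$ maps $(u,1)$ to $\langle T,u^{\otimes j}\rangle\,\Theta(|u|^2)$.*

*Proof.* Write the frozen feature as $(a,b)$, and take $w(a,b)=\langle T,\mathrm{He}_j(a)\rangle B(b)$ for a polynomial $B$. Let $\psi(t)=\mathbb E[B(b)\varphi(t+b)]$. Then $\psi''(t)=(1-\alpha)B(-t)g(t)$, where $g$ is the standard Gaussian density.

Integration by parts in $a$ gives the stated output, with $\Theta(v)=\mathbb E\,\psi^{(j)}(\sqrt v\,\zeta)$ and $\zeta\sim N(0,1)$. By the heat equation, $\Theta^{(i)}(v)=2^{-i}\,\mathbb E\,\psi^{(j+2i)}(\sqrt v\,\zeta)$, which is bounded in $v$.

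The numbers $\Theta^{(i)}(v_0)$, $0\le i<J$, are linearly independent functionals of $B$:

- for $v_0=0$, they are nonzero multiples of derivatives of distinct orders of $B(-t)g(t)$ at zero;
- for $v_0=1$, they are nonzero multiples of $\int B(-t)\,h_{j+2i-2}(t)\,g(t)^2\,dt$.

Choose $B$ so that they equal $1,0,\dots,0$, and apply Taylor's theorem. □

For a polynomial map $Q$, let $|Q|_{\rm c}$ be the Euclidean norm of the list of its symmetric coefficient tensors. If $p$ has degree at most $D$ and $Q(u)=p(\sqrt d\,u)$, then
$$|Q|_{\rm c}\le Cd^{D/2}\|p\|.\tag{11}$$
To see this, expand $\langle T,\mathrm{He}_j(x)\rangle$ into the terms $\langle\operatorname{tr}^iT,x^{\otimes(j-2i)}\rangle$ and use $\|\operatorname{tr}^iT\|\le d^{i/2}\|T\|$.

**Lemma D.2.** *Let $Q_1,\dots,Q_{L'}$, with $L'\le L$, be polynomial maps of bounded degree with $|Q_\ell|_{\rm c}\le d^C$, the last one scalar. Put $u^0=x/\sqrt d$ and $u^\ell=Q_\ell(u^{\ell-1})$. Suppose $\dim u^\ell<r$ and $\|u^\ell\|\le d^{-c}$ for $0<\ell<L'$. Then some network of depth $L$ and rank $r$ satisfies*
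$$\|F_W-u^{L'}\|\to0,\qquad\Gamma(W)\le C\prod_\ell(1+|Q_\ell|_{\rm c}).$$

*Proof.* Carry a constant channel up to block $L'$. Realize affine terms exactly and higher terms by Lemma D.1, using $v_0=1$ in the first block and $v_0=0$ afterwards. Block $\ell$ then computes a map $\tilde Q_\ell$ with
$$|\tilde Q_\ell(u)-Q_\ell(u)|\le C_J\,d^C(1+|u|)^C\,\big||u|^2-v_0\big|^J .$$
The exact maps satisfy
$$|Q_\ell(u)-Q_\ell(u')|\le Cd^C(1+|u|+|u'|)^C\,|u-u'| .$$
The exponents $C$ here do not depend on $J$. At the exact inputs, $|u^{\ell-1}|^2-v_0=O(d^{-c})$ in every $L^q$, by hypercontractivity. For large $J$, induction on $\ell$ and Hölder's inequality bound the error after block $\ell$ by $O(d^{C\ell-cJ})$ in every $L^q$. This tends to zero. The remaining blocks pass on the scalar output. □

### D.2 The learning rule

**Lemma D.3** (Minimizers have small gain). *With probability tending to one, $\Gamma(\hat W)^2\le Cn\log d$, for every rank and every $\lambda>0$.*

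*Proof.* Put $u_i=x_i/\sqrt d$ and $\hat x_i=x_i/|x_i|$. By Gaussian concentration and Markov's inequality, with probability tending to one,
$$\max_{i\ne i'}|\hat x_i\cdot\hat x_{i'}|\le d^{-1/3},\qquad\max_i\big||u_i|-1\big|\le d^{-1/3},\qquad\sum_iY_i^2\le n\log d .$$
Fix an integer $j>3s$. The matrix $K=((\hat x_i\cdot\hat x_{i'})^j)$ then satisfies $\|K-I\|_{\rm op}\le nd^{-j/3}\to0$.

Apply Lemma D.1 with $v_0=1$ to $T=\sum_i\beta_i\hat x_i^{\otimes j}$. The value of the block at $x_i$ is $|u_i|^j\Theta(|u_i|^2)(K\beta)_i$, and the prefactor tends to one uniformly in $i$. We can therefore match all labels with $\|T\|^2=\beta^\top K\beta\le Cn\log d$.

Pass this scalar through the other blocks and balance the weights. This gives an interpolant $W^\circ$ with $\|W^\circ\|^2\le L(Cn\log d)^{1/L}$. Now
$$\lambda\|\hat W\|^2\le2J_\lambda(W^\circ)=2\lambda\|W^\circ\|^2,$$
and (1) concludes. □

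**Lemma D.4** (Generalization). *Let $W^*$ be deterministic networks of rank $r$ with $\|F_{W^*}\|=O(1)$ and $\Gamma(W^*)\le\Gamma_*$, where $\Gamma_*\ge1$. If $\Gamma_*^2r^{L-1}\le d^{s-c}$, then a suitable $\lambda$ gives*
$$\mathrm{Risk}_d(r,\lambda)\le\|F_{W^*}-y\|^2+o(1).$$

*Proof.* Balance $W^*$ and put $\lambda=(L\Gamma_*^{2/L}\log d)^{-1}$. Then
$$\mathbb EJ_\lambda(W^*)=\|F_{W^*}-y\|^2+\mathbb E\varepsilon^2+o(1).$$
Outside an event of probability $O(\log^{-3}d)$, we have $J_\lambda(W^*)\le\log^3d$. In that case $\|\hat W\|\le R:=C\Gamma_*^{1/L}\log^2d$.

For independent signs $\eta_i$, define
$$\mathcal R_\ell^2=\mathbb E\sup_{\|W\|\le R,\ |v|\le1}\Big|\sum_i\eta_i\,v\cdot z^\ell(x_i)\Big|^2 .$$
Cauchy–Schwarz in the frozen feature gives
$$\mathcal R_\ell^2\le R^2\,\mathbb E_a\,\mathbb E\sup_{\|W\|\le R}\Big|\sum_i\eta_i\,\varphi\big(a\cdot z^{\ell-1}(x_i)\big)\Big|^2 .$$
For $\ell=1$ this is at most $2nR^2$. For $\ell>1$, contraction and $\mathbb E|a|^2=r$ bound it by $4rR^2\mathcal R_{\ell-1}^2$. Hence
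$$\mathcal R_L/n\le CR^Lr^{(L-1)/2}n^{-1/2}\le d^{-c/2+o(1)} .$$

The loss $([F_W]-[Y])^2$ is bounded by $4\log^2d$ and is $4\log d$-Lipschitz in $F_W$. By symmetrization and contraction, its empirical and population means differ by $o(1)$ in expectation, uniformly over $\|W\|\le R$. Its empirical mean at $\hat W$ is at most $(1+1/d)J_\lambda(W^*)$. The exceptional event contributes $O(1/\log d)$. Therefore
$$\mathbb E\|\hat F-[Y]\|^2\le\|F_{W^*}-y\|^2+\mathbb E\varepsilon^2+o(1).$$
Conclude by (4) and the identity $\|\hat F-Y\|^2=\|\hat F-y\|^2+\mathbb E\varepsilon^2$. □

## E Proofs of the Main Results

### E.1 Proof of Theorem 2.1

**Lower bound.** Fix sequences $r=d^{o(1)}$ and $\lambda>0$, and an integer $k$. By Lemma D.3 and Proposition C.1, with probability tending to one, $\hat F$ is within $Cd^{-c}$ of $\log d$ times a $(D,Cr,d^C)$-function.

Apply Theorem 3.1 with $\epsilon=\log^{-2}d$. It shows that $\mathsf P_{\le k}\hat F$ is within $o(1)$ of $\mathcal A_{D,k}(M_d)$, where $M_d=(r\log d)^C=d^{o(1)}$. Both $M_d$ and the error bound are deterministic.

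Choose $f_d\in\mathcal A_{D,k}(M_d)$ nearest to $y$. This sequence belongs to $\mathfrak A_D$. On the event above, (4) gives
$$\|\hat F-y\|\ge\|\mathsf P_{\le k}\hat F-\mathsf P_{\le k}y\|\ge\|f_d-y\|-C/\sqrt k-o(1).$$
Hence $\limsup_d\mathrm{Risk}_d\ge\big(\sqrt{\mathcal E_D(y)}-C/\sqrt k\big)_+^2$. Let $k\to\infty$.

**Upper bound.** Let $f=\sum_{i\le M}\prod_{j\le k}p_{ij}$ belong to $\mathfrak A_D$. We may assume $\|f\|=O(1)$. Fix $0<t<1$ with $D+2kt<s$, and set
$$Q_1(u)=\big(d^{-t}p_{ij}(\sqrt d\,u)\big)_{ij},\qquad Q_2(u)=d^{kt}\sum_i\prod_ju_{ij}.$$
Then $\|u^1\|\le d^{-t+o(1)}$ and $u^2=f$. By (11) and Lemma D.2, there is a network of rank $r=k\lceil M\rceil+1=d^{o(1)}$ with
$$\|F_{W^*}-f\|\to0,\qquad\Gamma(W^*)^2\le d^{D+2kt+o(1)}.$$
Lemma D.4 gives $\limsup_d\mathrm{Risk}_d\le\limsup_d\|f-y\|^2$. Take the infimum over $f$. □

### E.2 Proof of Theorem 2.2

**(a)** We show that, uniformly over networks of rank $r\le d^{\rho+o(1)}$ with $\Gamma(W)^2\le d^{s'}$ for a fixed $s'<D+1$,
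$$\|[F_W]-y\|^2\ge\mathrm{tail}(K)-o(1),\qquad K=\frac{D-\rho}{1-\rho}.\tag{12}$$
Lemma D.3 then gives (a).

Let $h$ be given by Proposition C.1, and fix $k>K$. Then $k>D$ and $(k-D)/(k-1)>\rho$. The tensor $S=d^{-1/2}\sum_i\theta_i^{\otimes k}$ is $d^{-1/2}$-regular, since every nonzero singular value of each of its flattenings equals $d^{-1/2}$.

Let $e_k=\langle S,\mathrm{He}_k\rangle/\sqrt{k!}$. These functions are orthonormal, and $y=\sum_k\sigma_ke_k$. By (3) and Lemma B.1,
$$|\langle h,e_k\rangle|\le C\big(r\,(\log d)\,d^{-(k-D)/(k-1)}\big)^{1/4}=O(d^{-c}).$$
Thus $\langle[F_W],e_k\rangle\to0$. For each fixed $k_1$, Bessel's inequality gives
$$\|[F_W]-y\|^2\ge\sum_{K<k\le k_1}\sigma_k^2-o(1).$$
Letting $k_1\to\infty$ proves (12).

**(b)** Apply Lemma D.2 with $L'=1$ to $\mathsf P_{\le D}y$. By (11), the squared gain is at most $Cd^D$. Lemma D.4 gives the upper bound, and (a) with $\rho=0$ gives the lower bound.

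**(c)** For $0<\ell<L$, use the channels
$$u^\ell_{ij}=(\theta_i\cdot x)^j/d,\qquad 1\le i\le d,\quad1\le j\le\kappa^\ell .$$
There are fewer than $r$ of them, and $\|u^\ell\|=O(d^{-1/2})$. The first map has coefficient tensors $d^{j/2-1}\theta_i^{\otimes j}$ with $j\le\kappa$.

Every $j\le\kappa^{\ell+1}$ is a sum of $m\le\kappa$ integers in $[1,\kappa^\ell]$. So $(\theta_i\cdot x)^j$ is $d^m$ times a monomial of degree $m$ in $u^\ell$. This expresses $u^{\ell+1}$ as a polynomial of degree at most $\kappa$ in $u^\ell$. It likewise expresses $\mathsf P_{\le\kappa^L}y$ as such a polynomial in $u^{L-1}$.

All these maps have $|Q_\ell|_{\rm c}\le Cd^\kappa$. Lemma D.2 gives a network within $o(1)$ of $\mathsf P_{\le\kappa^L}y$, with gain at most $\Gamma_*=Cd^{\kappa L}$. Since $\Gamma_*^2r^{L-1}\le Cd^{(2\kappa+1)L-1}$, Lemma D.4 applies. □

### E.3 Proof of Corollary 2.3

By (1), $\Gamma(W)^2\le d^{2AL}$. Apply (12) with any integer $D\ge\max(2,2AL)$. The tail is positive because $\sigma$ is not a polynomial. Finally,
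$$\|F_W-y\|\ge\|[F_W]-[y]\|\ge\|[F_W]-y\|-o(1)$$
by (4). □

## References

[1] J. Aiad, H. Yang, S. Zhang. Low-rank neural network structure is sufficient for global convergence: a mean-field perspective. Preprint.

[2] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Structured and balanced multicomponent and multilayer neural networks. *SIAM J. Sci. Comput.*, 2025.

[3] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[4] Y. Li, T. Ma, H. R. Zhang. Learning over-parametrized two-layer ReLU neural networks beyond NTK. arXiv:2007.04596.

[5] E. Littwin, O. Saremi, S. Zhai, V. Thilak, H. Goh, J. Susskind, G. Yang. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.

[6] E. Nichani, A. Damian, J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. *NeurIPS*, 2023.

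[7] Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. *ICLR*, 2024.

[8] H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.

[9] S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

[10] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[11] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. *FOCS*, 2012.

[12] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

[13] I. Nourdin, J. Rosiński. Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.*, 2014.

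[14] L. Babai, A. Gál, P. Kimmel, S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.

[15] T. S. Jayram, R. Kumar, D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 2008.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
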